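# Branch-and-Bound Trees for Random Multiplicative Knapsack Problems: A Peak in the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrangian branch-and-bound for minimizing a product of $m$ affine functions, on disjoint sets of $k$ binary variables, under one knapsack constraint. The coefficients are uniform on $[0,1]$, each constant term is $\delta k$, and each branching may be any disjunction on the variables of one factor. If $\delta>1/6$, a tree of size polynomial in $n=mk$ exists with high probability, whatever $m$ is. If $\delta<1/6$ and the right-hand side is drawn from a certain window, then with probability arbitrarily close to one the smallest tree has size $\exp\Theta(\min\{m,k^{1/4}\})$, up to polynomial factors. In this window the size therefore rises and then falls with $m$, with a peak of $\exp\Theta(n^{1/5})$ at $m$ of order $n^{1/5}$.

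**Key words:** Multiplicative programming, 0-1 knapsack problem, branch-and-bound, Lagrangian relaxation, probabilistic analysis.

## 1. Introduction

The subject of this paper is the problem

$$
(\mathrm P)\quad\left|\ \begin{array}{ll}\text{minimize}&\displaystyle\prod_{i=1}^m\Big(\sum_{j\in N_i}c_jx_j+d_i\Big)\\[2mm] \text{subject to}&\displaystyle\sum_{j=1}^n a_jx_j\ge b,\qquad x\in\{0,1\}^n,\end{array}\right.
$$

where the *blocks* $N_1,\dots,N_m$ partition the items $1,\dots,n$. We take the weights $a_j$ and costs $c_j$ independent and uniform on $[0,1]$, and put

$$|N_i|=k=n/m,\qquad d_i=\delta k,\qquad b=\alpha n,$$

with $\delta>0$ fixed and $0<\alpha<1/2$.

Kuno [15] solved (P) by a branch-and-bound algorithm, MULTI_KNAP, whose main bound dualizes the knapsack constraint. Multiplicative programs usually become much harder as $m$ grows. He observed instead that, for fixed $n$, the number of nodes rose to a peak and then declined. We ask whether such a peak can be forced by the Lagrangian bound itself, however the multipliers and branchings are chosen, and if so, where it lies and how high it is.

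For random linear 0-1 programs with a fixed number of constraints, the integrality gap is $O(\log^2n/n)$ [10, 16]. Dey, Dubey and Molinaro [7] deduced that branch-and-bound trees are polynomial; see also Borst et al. [3]. The closest result we know for decomposition bounds is due to Dey, Molinaro and Xu [9]. They obtain $n^{O(\sqrt{\log s})}$ nodes for random two-stage linear packing programs with $s$ scenarios. Superpolynomial lower bounds are known for constructed instances and perturbations of them [5, 8, 14], and for the random asymmetric traveling salesman problem [12]. All these results concern linear objectives.

Here we obtain matching upper and lower bounds for the nonconvex problem (P), with any number of blocks. Let $T$ be the least number of leaves in a tree that uses the best multiplier at each node and branches within one block at a time. For $\delta<1/6$ we define a window $(\alpha_-,\alpha_+)$ by a common-tangent construction. We prove the following.

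* If $\delta>1/6$, or if $\delta<1/6$ and $\alpha\notin[\alpha_-,\alpha_+]$, then $T$ is polynomial with high probability. Branching on variables suffices (Theorem 3.5).
* If $\delta<1/6$ and $\alpha$ is uniform on a compact subinterval of the window, then for each $\varepsilon>0$ and all large $n$,
$$n^{-1}e^{\kappa\mu}\le T\le n^Ke^{K\mu},\qquad \mu=\min\{m,(n/m)^{1/4}\},$$
with probability at least $1-\varepsilon$ (Theorems 3.6 and 4.2). The constants $\kappa,K>0$ do not depend on $m$ or $n$. The lower bound also holds for MULTI_KNAP.

The exponent arises as follows. In the window, each block has two competing local minima, whose logarithmic values differ by about $k^{-1/2}$. The duality gap is about $1/m$. Rearranging the $s$ most nearly tied blocks costs about $s^2/(m\sqrt k)$, so the bound cannot separate these arrangements while $s\lesssim k^{1/4}$.

Section 2 describes the two minima. Section 3 proves the upper bounds by the scheme of [3, 7, 10]: close the gap with a subset sum, then count nearly optimal points. Both steps need new arguments, since the reduced costs now depend on the solution. Section 4 proves the lower bounds by finding a configuration like Jeroslow's example [14] inside the random instance.

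## 2. Lagrangian relaxation

Throughout, $K$ and $\kappa$ denote positive constants that do not depend on $m$ or $k$. They may change from line to line unless subscripted. "With high probability" (whp) means with probability tending to one as $n\to\infty$, uniformly in $m$.

For $\xi\in\{0,1\}^{N_i}$ let

$$y(\xi)=\delta+\frac1k\sum_{j\in N_i}c_j\xi_j,\qquad a(\xi)=\sum_{j\in N_i}a_j\xi_j,\qquad \ell_\lambda(\xi)=k\log y(\xi)-\lambda a(\xi).$$

Write $x=(x^1,\dots,x^m)$ and $a(x)=\sum_i a(x^i)$. Problem (P) amounts to minimizing $w(x)=k\sum_i\log y(x^i)$ subject to $a(x)\ge b$. Let $w^*$ be the optimal value. For a product set $S=S_1\times\dots\times S_m$ with $S_i\subseteq\{0,1\}^{N_i}$, put

$$L_\lambda(x)=\lambda b+\sum_i\ell_\lambda(x^i),\qquad \mathrm{LB}(S)=\sup_{\lambda\ge0}\ \min_{x\in S}L_\lambda(x).$$

A *tree* has root $\{0,1\}^n$. Each branching splits one set $S_i$ into two parts, and each leaf must satisfy $\mathrm{LB}(S)\ge w^*$. This includes fixing a variable, and dividing the range of a factor as in Falk and Soland [11]. Let $T$ be the least number of leaves, and let $T_{\rm var}\ge T$ be the least number when every branching fixes a variable. We count nodes only, not the work of evaluating LB.

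### 2.1. The limit of one block

Let $\rho_j=c_j/a_j$, which has density at most $1/2$. For $r\in[0,\infty]$ put $A(r)=\mathrm E[a_j;\rho_j\le r]$ and $C(r)=\mathrm E[c_j;\rho_j\le r]$. Then

$$(A(r),C(r))=\begin{cases}(r/3,\ r^2/6),&r\le1,\\ \big(\tfrac12-\tfrac1{6r^2},\ \tfrac12-\tfrac1{3r}\big),&r\ge1.\end{cases}$$

Define

$$Y(r)=\delta+C(r),\qquad \Lambda(r)=r/Y(r),\qquad \Phi(r,\lambda)=\log Y(r)-\lambda A(r).$$

**Lemma 2.1.** *If $\delta<1/6$, there is a unique $\lambda^*$ for which $\Phi(\cdot,\lambda^*)$ has two global minimizers $r_-<r_+$, and $\Lambda'(r_\pm)>0$. Put $\alpha_\pm=A(r_\pm)$.*

*If $\delta>1/6$, or if $\delta<1/6$ and $\alpha\notin[\alpha_-,\alpha_+]$, then $r_0=A^{-1}(\alpha)$ is the only global minimizer of $\Phi(\cdot,\Lambda(r_0))$, and $\Lambda'(r_0)>0$.*

*Proof:* Since $C'=rA'$, we have $\partial_r\Phi=A'(r)(\Lambda(r)-\lambda)$. The sign of $\Lambda'$ is that of $Y-rC'$. This equals $\delta-r^2/6$ for $r\le1$ and $\delta+\frac12-\frac2{3r}$ for $r\ge1$. It is always positive if $\delta>1/6$, which settles that case.

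If $\delta<1/6$, then $\Lambda$ increases up to $r_1=\sqrt{6\delta}$, decreases up to $r_2=4/(3+6\delta)$, and then increases to infinity. So $\Phi(\cdot,\lambda)$ has two local minimizers $r_-(\lambda)<r_1<r_2<r_+(\lambda)$ when $\Lambda(r_2)<\lambda<\Lambda(r_1)$, and one otherwise. The difference $\Phi(r_+(\lambda),\lambda)-\Phi(r_-(\lambda),\lambda)$ is positive at the left end of this range and negative at the right end. Its derivative is $A(r_-(\lambda))-A(r_+(\lambda))<0$. Its unique zero is $\lambda^*$, and the assertions follow. □

We work under one of two hypotheses.

* **(E)** $\alpha$ is fixed and satisfies the condition in the second part of Lemma 2.1.
* **(H)** $\delta<1/6$, and $\alpha$ lies in a fixed compact interval $I\subset(\alpha_-,\alpha_+)$ of positive length.

### 2.2. Phases

Under (E) put $\lambda_0=\Lambda(r_0)$. There is one *phase* $p=0$, with domain $D_0=\{0,1\}^{N_i}$ and *side* $[0,\infty]$. Under (H) put $\lambda_0=\lambda^*$. There are two phases $p=\pm$.

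Choose disjoint compact intervals $R_p\subset(0,\infty)$ around the points $r_p$ on which $\lambda_0C'<1$. This is possible because $\Lambda'(r_p)>0$. Under (H) fix $\hat r$ strictly between $R_-$ and $R_+$. The two sides are $[0,\hat r]$ and $[\hat r,\infty]$, and the domains are

$$D_-=\{\xi: y(\xi)\le\theta\},\qquad D_+=\{\xi:y(\xi)>\theta\},\qquad \theta=Y(\hat r).$$

The domains depend on the costs only.

Take $W=[\lambda_0-\omega,\lambda_0+\omega]$ so short that the following holds for every $\lambda\in W$. The function $\Phi(\cdot,\lambda)$ has a unique minimizer $r_p(\lambda)$ on the side of $p$, this minimizer is interior to $R_p$, and

$$1-\lambda C'(r)\ge\kappa\qquad(r\in R_p).\tag{2.1}$$

The function $r_p(\lambda)$ solves $r=\lambda Y(r)$ and has a positive continuous derivative.

Let $e_i$ be the supremum of

$$\big|k^{-1}\#\{j\in N_i:(a_j,c_j)\in H\}-\mathrm{area}(H\cap[0,1]^2)\big|$$

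over all intersections $H$ of at most four half-planes. These sets form a Vapnik–Chervonenkis class, so (see [4])

$$\Pr(e_i>v)\le Ke^{-\kappa kv^2}.\tag{2.2}$$

Let $kA_i(r)$ and $kC_i(r)$ be the total weight and cost of the items of $N_i$ with $\rho_j\le r$. Integrating over level sets gives $|A_i-A|\le e_i$ and $|C_i-C|\le e_i$.

Call $\xi$ *stationary* at $\lambda$ if it selects exactly the items with $\rho_j\le\lambda y(\xi)$. We call $\lambda y(\xi)$ its *threshold*.

**Lemma 2.2.** *Let $e_0>0$ be small enough, let $k$ be large, and suppose $e_i\le e_0$. For $\lambda\in W$, every minimizer $\xi$ of $\ell_\lambda$ on $D_p$ is stationary with threshold in $R_p$, and*

$$|a(\xi)-kA(r_p(\lambda))|+|\ell_\lambda(\xi)-k\Phi(r_p(\lambda),\lambda)|\le Kke_i.\tag{2.3}$$

*Under (H), the value of $\ell_\lambda$ at any vector with $|y-\theta|\le1/k$ exceeds the minima of both phases by at least $\kappa k$.*

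*Proof:* Given any $\xi$, choose $r$ with $C_i(r-)\le y(\xi)-\delta\le C_i(r)$. The greedy rule for continuous knapsack problems gives $a(\xi)\le kA_i(r)$. Hence

$$|y(\xi)-Y(r)|\le e_i,\qquad \ell_\lambda(\xi)/k\ge\Phi(r,\lambda)-Ke_i.$$

The vector selecting the items with $\rho_j\le r_p(\lambda)$ lies in $D_p$ and has $\ell_\lambda/k\le\Phi(r_p(\lambda),\lambda)+Ke_i$. By compactness, this gives the last assertion. It also shows that for a minimizer $\xi$, the number $r'=\lambda y(\xi)$ is arbitrarily close to $r_p(\lambda)$ when $e_0$ is small. In particular $r'\in R_p$, and flipping one coordinate of $\xi$ does not leave $D_p$.

By strict concavity of the logarithm, adding item $j$ changes $\ell_\lambda$ by less than $(c_j-r'a_j)/y(\xi)$. Removing it changes $\ell_\lambda$ by less than $(r'a_j-c_j)/y(\xi)$. These changes are nonnegative, so $\xi$ is stationary. Thus $|r'-\lambda Y(r')|\le\lambda e_i$, and (2.1) yields $|r'-r_p(\lambda)|\le Ke_i$. This proves (2.3). □

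Call a block *regular* if $e_i\le e_0$. By (2.2) there is $K_0\ge1$ such that whp all blocks are regular when $k>K_0\log n$. We distinguish three cases:

* Case I: $k\le K_0\log n$;
* Case II: $k>K_0\log n$ and (E) holds;
* Case III: $k>K_0\log n$ and (H) holds.

In Case I we use only the phase $0$, even under (H). We also redefine $W=[\underline\lambda,\overline\lambda]$, with $\underline\lambda>0$, so that

$$A(\underline\lambda(1+\delta))<\alpha<A(\overline\lambda\delta)\tag{2.4}$$

for every $\alpha$ considered. Minimizers on the whole cube are always stationary, by the flipping argument above.

Finally, put $t=\log n$ in Cases I and II, and $t=\mu+\log n$ in Case III.

### 2.3. Patterns

Let $V_i^p(\lambda)$ be the minimum of $\ell_\lambda$ on $D_p$ in block $i$. For fixed $\lambda$ the minimizer is almost surely unique; in a tie we take the heaviest. Its weight $B_i^p(\lambda)$ is nondecreasing in $\lambda$.

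A *pattern* $\sigma$ assigns a phase to each block. Let $D_\sigma$ be the product of the corresponding domains, and let $x^\sigma(\lambda)$ consist of the corresponding minimizers. Put

$$V_\sigma(\lambda)=\min_{x\in D_\sigma}L_\lambda(x),\qquad g_\sigma(\lambda)=b-a(x^\sigma(\lambda)).$$

The *deficit* $g_\sigma$ is a supergradient of the concave function $V_\sigma$. Let $\sigma(\lambda)$ be a pattern attaining $V(\lambda)=\min_\sigma V_\sigma(\lambda)$; its phases are the *preferred* ones. In Case III, with $\Delta_i=V_i^+-V_i^-$,

$$V_\sigma(\lambda)=V(\lambda)+\sum_{i:\ \sigma_i\ne\sigma_i(\lambda)}|\Delta_i(\lambda)|.\tag{2.5}$$

Let $G$ be the grid dividing $W$ into $8n^3$ equal steps.

**Lemma 2.3.** *In Case III the following hold.*

*(a) For $\lambda\in W$ and $v>0$, $\Pr(\text{block } i \text{ is regular and }|\Delta_i(\lambda)|\le v)\le Kv/\sqrt k$.*

*(b) Given $0<\beta\le n^2$, whp for all $\lambda\in W$,*
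$$\sum_i\log\big(1+e^{-\beta|\Delta_i(\lambda)|}\big)\le K\Big(\frac m{\beta\sqrt k}+\log n\Big).$$

*(c) Given a constant $K'$, whp for all $\lambda\in W$, at most $e^{Kt}$ patterns satisfy $V_\sigma(\lambda)\le V(\lambda)+K'k/m$. Each differs from $\sigma(\lambda)$ in at most $Kt$ blocks.*

*Proof:* (a) Fix an axis-parallel square $Q\subset(0,1)^2$ on which $c/a$ lies strictly between $R_-$ and $R_+$. For small $e_0$, a regular block has $q\ge\kappa k$ items in $Q$. Condition on which items these are, on all costs, and on all other weights. The $q$ remaining weights are independent and uniform on a fixed interval.

Define $\tilde\Delta$ like $\Delta_i(\lambda)$, but with these $q$ items forced to one in phase $+$ and to zero in phase $-$. By Lemma 2.2, $\tilde\Delta=\Delta_i(\lambda)$ if the block is regular. Moreover, $\tilde\Delta$ is a constant minus $\lambda$ times the sum of the $q$ weights. That sum has density at most $K/\sqrt q$ [1].

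(b) By (a) and independence,
$$\mathrm E\prod_i\big(1+e^{-\beta|\Delta_i(\lambda)|}\mathbf 1_{\{i\text{ regular}\}}\big)\le\exp\big(Km/(\beta\sqrt k)\big).$$
Apply Markov's inequality with a factor $n^4$ at each point of $G$. Each $\Delta_i$ is $k$-Lipschitz, so the sum changes by $O(1)$ between grid points.

(c) By (2.5), the number of such patterns is at most $e^{\beta K'k/m}\prod_i(1+e^{-\beta|\Delta_i|})$. With $\beta=mk^{-3/4}$ this is at most $n^Ke^{Kk^{1/4}}$. The number is also at most $2^m$. If one of the patterns differs from $\sigma(\lambda)$ in $q$ blocks, then (2.5) shows that there are at least $2^q$ of them. □

Inequality (2.2) and Lemmas 2.2 and 2.3(a) also hold, with the same proofs, for a block from which one specified item is deleted. The normalization by $k$ is kept.

## 3. Upper bounds

### 3.1. Nearly optimal points

The first lemma makes no assumption on the objective function.

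**Lemma 3.1.** *Let $f$ be any real function on a nonempty set $D\subseteq\{0,1\}^k$. Let $\ell_\lambda(\xi)=f(\xi)-\lambda a(\xi)$, with independent weights uniform on $[0,1]$.*

*(a) If $0<\lambda<\lambda'$, the minimizers of $\ell_\lambda$ and $\ell_{\lambda'}$ coincide with probability at least $1-k(1-\lambda/\lambda')$.*

*(b) For $\beta,\lambda>0$, the sum $Z=\sum_{\xi\in D}e^{-\beta(\ell_\lambda(\xi)-\min\ell_\lambda)}$ satisfies $\mathrm EZ\le(1+4/(\beta\lambda))^k$.*

*Proof:* (a) Let $\Omega_\xi$ be the set of weight vectors for which $\xi$ is the unique minimizer at $\lambda$. Multiply the weights of the items not selected by $\xi$ by $\lambda/\lambda'$. For the resulting weights, $\xi$ is the unique minimizer at both $\lambda$ and $\lambda'$. The images of the sets $\Omega_\xi$ are disjoint, and their total volume is at least $(\lambda/\lambda')^k$.

(b) Let $X_v=\{\xi\in D:\ell_\lambda(\xi)\le\min\ell_\lambda+v\}$. Pajor's lemma [18] says that $|X_v|$ is at most the number of coordinate sets $J$ that $X_v$ *shatters*, that is, on which it realizes all $2^{|J|}$ assignments.

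Fix $J$ with $|J|=q$, and fix the weights outside $J$. For $\zeta\in\{0,1\}^J$, the minimum of $\ell_\lambda$ subject to $\xi_J=\zeta$ has the form $F(\zeta)-\lambda a_J\cdot\zeta$, where $F$ does not depend on $a_J$. If $J$ is shattered, this function of $\zeta$ has oscillation at most $v$.

The oscillation of $(a_J-a_J')\cdot\zeta$ is $\|a_J-a'_J\|_1$. So the vectors $a_J$ for which $J$ is shattered lie in an $\ell_1$-ball of radius $2v/\lambda$, whose volume is $(4v/\lambda)^q/q!$. Therefore
$$\mathrm E|X_v|\le\sum_q\binom kq\frac{(4v/\lambda)^q}{q!}.$$
Now use $Z=\int_0^\infty\beta e^{-\beta v}|X_v|\,dv$. □

Apply (b) to each block and phase, conditionally on the costs, with $\beta=n/t$. Put $Z=1$ for an empty domain. For $Z,Z'\ge1$ we have $\max\{Z,Z'\}\le Z+Z'-1$, and also $2z-1\le z^2$. Hence $\mathrm E\prod_i\max_pZ_i^p\le e^{8t/\lambda}$. By Markov's inequality, for each constant $K'$, whp

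$$\#\{x\in D_\sigma:L_\lambda(x)\le V_\sigma(\lambda)+K't^2/n\}\le e^{Kt}\quad\text{for all }\sigma\text{ and all }\lambda\in G.\tag{3.1}$$

**Lemma 3.2.** *Whp, between consecutive points of $G$, every $g_\sigma$ decreases by at most $K\log n$, and $g_{\sigma(\lambda)}(\lambda)$ decreases by at most $k$.*

*Proof:* Consider the minimizers on each $D_p$ and on the whole cube. By Lemma 3.1(a), one of them changes in a given block and step with probability $O(kn^{-3})$. So the probability that two blocks change in a common step is $O(1/n)$. This proves the second assertion, and the first in Case I.

In Cases II and III, apply Bernstein's inequality to the intervals whose endpoints lie on a grid of mesh about $1/k$ in $R_p$. By (2.1), whp

$$\lambda\sum_{j\in N_i:\ r<\rho_j\le r'}c_j\le(1-\kappa)k(r'-r)+K\log n$$

for all $i$, all $\lambda\in W$ and all $r<r'$ in $R_p$.

Let $r<r'$ be the thresholds of the minimizers on $D_p$ at consecutive grid points. By stationarity, the left side is $k(r'-r)+O(1)$. Hence both sides are $O(\log n)$. The added items have $a_j\le c_j/\min R_p$, so their total weight is $O(\log n)$. □

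### 3.2. Closing the gap

We use Lueker's theorem [17] in the form given in [6, Theorem 1]. If $0<\epsilon<1/3$ and $q\ge K\log(1/\epsilon)$, then with probability at least $1-\epsilon$, the subset sums of $q$ independent uniform variables on $[-1,1]$ approximate every point of $[-1,1]$ within $\epsilon$.

Fix $0<\gamma\le1/2$. Call a list of $M$ numbers *complete* if, for every $z\in[\gamma M/2,3\gamma M/4]$, it has a subset sum in $[z,z+1/n]$.

**Lemma 3.3.** *If $M\ge K\log n$, then $M$ independent uniform variables on $[\gamma,2\gamma]$ form a complete list with probability at least $1-Ke^{-\kappa M}$.*

*Proof:* Form $\lfloor M/8\rfloor$ pairs. The law of the difference within a pair is a mixture that gives weight $1/2$ to the uniform law on $[-\gamma/2,\gamma/2]$. Except with probability $Ke^{-\kappa M}$, at least $M/20$ differences are of this type. Split them into two halves and apply Lueker's theorem to each, with $\epsilon=e^{-\kappa M}$. Subset sums of the differences then approximate all of $[-\gamma,\gamma]$ within $\gamma\epsilon$.

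Take the first member of every pair; their sum $z_0$ lies in $[\gamma,\gamma M/4]$. The unpaired numbers total at least $3\gamma M/4$, so some partial sum of them is within $\gamma$ of $z+\gamma\epsilon-z_0$. Exchanging members within suitable pairs brings the total into $[z,z+2\gamma\epsilon]$. □

**Lemma 3.4.** *There are constants $\gamma,\kappa_1,K_1>0$ with the following property. Let $M$ be an integer such that*

*(i) $K_1\log n\le M\le\kappa_1m$, or*

*(ii) $K_1(m+\log n)\le M\le\kappa_1n$, in Case II or III.*

*Then whp, for all $b$, all $\lambda,\lambda'\in G$, and all $\sigma$ differing from $\sigma(\lambda')$ in at most $\kappa_1M$ blocks,*

$$\gamma M/2\le g_\sigma(\lambda)\le3\gamma M/4\quad\Longrightarrow\quad w^*\le V_\sigma(\lambda)+KM^2/n.$$

*Proof:* We choose $\gamma$ small, then $\kappa_1$ small, then $K_1$ large. It suffices to find $M$ items unused by $x^\sigma(\lambda)$ with two properties. Their weights form a complete list, and adding any $q$ of them raises $L_\lambda$ by at most $q\eta/\delta$, where $\eta=O(M/n)$. Adding a suitable subset then gives $x$ with $0\le a(x)-b\le1/n$, and

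$$w^*\le L_\lambda(x)+\lambda/n\le V_\sigma(\lambda)+KM^2/n.$$

Fix $\lambda$ and $\lambda'$. We show that the failure probability is at most $Ke^{-\kappa M}$, which permits a union bound over $G^2$.

*Range (i).* Delete an item $j$ from block $i$. Call the remainder *stable* if the following conditions hold.

* In each phase, its minimizers at $\lambda$ and at $\lambda/(1-\frac1{8k})$ coincide.
* In Case III, it is regular and satisfies $|\Delta_i(\lambda')|>\max W$.

By (2.2) and Lemmas 2.3(a) and 3.1(a), the remainder is stable with probability at least $1/2$.

Suppose it is stable. Let $p$ be its preferred phase at $\lambda'$, let $\bar\xi$ be its minimizer on $D_p$ at $\lambda$, and put $\bar y=y(\bar\xi)$. The function $\ell_\lambda$ is a convex combination of $k\log y$, with coefficient $1/(8k)$, and the Lagrangian at the larger multiplier. So, in the remainder,

$$\ell_\lambda(\xi)-\ell_\lambda(\bar\xi)\ge\tfrac18\log\big(y(\xi)/\bar y\big)\qquad(\xi\in D_p).\tag{3.2}$$

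Call $j$ *spare* if the remainder is stable and

$$\gamma\le a_j\le2\gamma,\qquad 0<c_j-k\bar y\,(e^{\lambda a_j/k}-1)\le\eta:=\frac{16M}{\gamma n}.$$

Here $k\eta\le16\kappa_1/\gamma$. For small $\gamma$ and $\kappa_1$, this strip lies in the unit square and forces $c_j\le\delta^2/(8(1+\delta))$. Its area is $\gamma\eta$, and the first coordinate of a uniform point in it is uniform on $[\gamma,2\gamma]$.

We claim that if $j$ is spare, then the whole block prefers $p$ at $\lambda'$ and has minimizer $\bar\xi$ on $D_p$ at $\lambda$. Write $\xi+j$ for $\xi$ with item $j$ added. If $\xi$ and $\xi+j$ lie in different domains, then $\xi+j$ is not a minimizer, by the last part of Lemma 2.2. Hence inserting $j$ lowers each phase minimum at $\lambda'$ by at most $\lambda'$, and the preference is unchanged.

For $\xi\in D_p$, we have $\ell_\lambda(\xi+j)-\ell_\lambda(\xi)=\psi(y(\xi))$, where

$$\psi(y)=k\log\Big(1+\frac{c_j}{ky}\Big)-\lambda a_j,\qquad 0<\psi(\bar y)\le\frac\eta\delta,\qquad -\frac{c_j}{\delta^2}\le\psi'\le0.$$

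If $y(\xi)\le\bar y$, then $\psi(y(\xi))>0$. If $y(\xi)>\bar y$, then the right side of (3.2) is at least $(y(\xi)-\bar y)/(8(1+\delta))$, which is at least $\psi(\bar y)-\psi(y(\xi))$. In either case $\ell_\lambda(\xi+j)>\ell_\lambda(\bar\xi)$. This proves the claim, and adding $j$ to $\bar\xi$ costs at most $\eta/\delta$.

Almost surely, a block has at most one spare item. Indeed, two spare items $j,j'$ would have the same $p$ and $\bar\xi$, by the claim. Applying (3.2) to $\bar\xi+j'$ in the block without $j$ would give $\eta/\delta\ge\lambda\gamma/(8k)$. This is false for small $\kappa_1$.

Thus the blocks independently have a spare item with probability at least $k\gamma\eta/2=8M/m$. Given which blocks have one, the spare weights are independent and uniform on $[\gamma,2\gamma]$. Except with probability $e^{-M}$, there are at least $2M$ of them.

Keep the first $M+\lfloor\kappa_1M\rfloor$. For small $\kappa_1$, Lemma 3.3 and a union bound show that all their sublists of length $M$ are complete, except with probability $Ke^{-\kappa M}$. For each $\sigma$ in the statement, one such sublist uses only blocks where $\sigma$ agrees with $\sigma(\lambda')$. Its items lie in distinct blocks, so their costs add.

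*Range (ii).* We first show that a block has $O(1)$ stationary vectors with threshold in $R_p$, in expectation. Their thresholds are distinct zeros of

$$U(r)=k(r-\lambda\delta)-\lambda\sum_{j\in N_i:\ \rho_j\le r}c_j.$$

This function increases strictly between its downward jumps. Between two consecutive zeros there is therefore an item $j$ with $|U_j(\rho_j)|\le\lambda$, where $U_j$ is $U$ with item $j$ omitted. The expected number of zeros in $R_p$ is thus at most

$$1+k\int_{R_p}\Pr(|U_j(r)|\le\lambda)\,dr.\tag{3.3}$$

The variance of $U_j(r)$ is $\Theta(k)$. By (2.1), its mean has absolute value at least $\kappa k|r-r_p(\lambda)|-K$. The nonuniform Berry–Esseen inequality [19] bounds the error of the normal approximation to its standardized distribution function at $z$ by $Kk^{-1/2}(1+|z|)^{-3}$. The integrand is therefore at most $Kk^{-1/2}(1+\sqrt k\,|r-r_p(\lambda)|)^{-3}$, and (3.3) is $O(1)$.

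Call $x$ a *candidate* if each $x^i$ is stationary with threshold in $\bigcup_pR_p$, and $x$ has at least $\kappa_2n$ zero coordinates. For small $\kappa_2$, every $x^\sigma(\lambda)$ is a candidate when all blocks are regular. By independence, the expected number of candidates is at most $K^m$.

Fix $x\in\{0,1\}^n$. Condition on the data of its selected items, which determine its thresholds $r_i$, and on its being a candidate. The unselected items are then independent, and those in $N_i$ are uniform on $\{c>r_ia\}\cap[0,1]^2$. Each lies in the strip

$$\gamma\le a\le2\gamma,\qquad 0<c-r_ia\le\eta:=\frac{8M}{\gamma\kappa_2n}$$

with probability at least $\gamma\eta$, and then has weight uniform on $[\gamma,2\gamma]$. Except with probability $Ke^{-\kappa M}$, at least $M$ items do so and the first $M$ form a complete list. By concavity, adding $q$ of them raises $L_\lambda$ by at most $q\eta/\delta$.

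Summing over $x$, some candidate fails with probability at most $K^{m+1}e^{-\kappa M}$. This has the required form because $M\ge K_1m$. □

We record how to choose $M$. In Cases II and III, let $M_0$ be an integer with $K_1\log n\le M_0\le\kappa n$. If $M_0\le\kappa_1m$, then $M=M_0$ satisfies (i). Otherwise $M=\max\{M_0,\lceil K_1(m+\log n)\rceil\}$ is $O(M_0)$ and satisfies (ii). In Case I we need only $M=O(\log n)$, for which (i) applies.

### 3.3. Description of the trees

Suppose that a pattern $\sigma$ satisfies

$$w^*\le V_\sigma(\lambda)+Kt^2/n\quad\text{for some }\lambda\in G.\tag{3.4}$$

Starting from $D_\sigma$, branch on free variables in any order, and stop at a node when $\mathrm{LB}\ge w^*$. Singletons and empty sets satisfy this test. Every internal node contains a point with $L_\lambda(x)<w^*$, and each point lies in at most $n$ internal nodes. By (3.1), the subtree has at most $e^{Kt}$ leaves.

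**Theorem 3.5.** *Under (E), whp $T\le T_{\rm var}\le n^K$. The same holds under (H) if $k\le K_0\log n$.*

*Proof:* We are in Case I or II, so there is only one pattern. Whp its deficit is at least $\kappa n$ at the left end of $W$ and negative at the right end. In Case II this follows from (2.3) with $e_0$ small. In Case I it follows from (2.4) and the law of large numbers, since every threshold lies in $[\lambda\delta,\lambda(1+\delta)]$.

Choose $M=O(\log n)$ as in Lemma 3.4, with $\gamma M/4$ larger than the step bound $K\log n$ of Lemma 3.2. Some grid point then has deficit in $[\gamma M/2,3\gamma M/4]$. Lemma 3.4 gives (3.4). □

**Theorem 3.6.** *Under (H), whp $T\le n^Ke^{K\mu}$ for all $\alpha\in I$ simultaneously. It suffices to branch on variables and on the values of the factors.*

*Proof:* We may assume Case III. Let $m_0$ be a large constant, and suppose first that $m\ge m_0$.

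By (2.3), with $e_0$ small, all blocks prefer phase $-$ at $\lambda_0-\omega/4$ and have weight at most $k\alpha_-$. At $\lambda_0+\omega/4$ they prefer phase $+$ and have weight at least $k\alpha_+$. Between these points the deficit of the preferred pattern passes from at least $\kappa n$ to below zero, in steps of at most $k$. Lemma 3.4 with a suitable $M=\Theta(k)$ gives $\lambda'\in G$ such that

$$|\lambda'-\lambda_0|\le\omega/4,\qquad w^*\le V(\lambda')+\Gamma,\qquad\Gamma=Kk/m.$$

In the first stage of the tree, branch on $y(x^i)\le\theta$ for $i=1,\dots,m$, stopping whenever $\mathrm{LB}\ge w^*$. Every node that is not stopped contains some $D_\sigma$ with $V_\sigma(\lambda')<V(\lambda')+\Gamma$. By Lemma 2.3(c), this stage has at most $e^{Kt}$ nodes.

Let $\sigma$ be a pattern that survives. It differs from $\sigma(\lambda')$ in at most $Kt$ blocks, and $V_\sigma(\lambda)<w^*\le V_\sigma(\lambda')+\Gamma$ for all $\lambda$. Concavity gives

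$$g_\sigma(\lambda_0-\omega/2)\ge-4\Gamma/\omega,\qquad g_\sigma(\lambda_0+\omega/2)\le4\Gamma/\omega.$$

By (2.3), $g_\sigma$ decreases by at least $\kappa n$ across each of the two outer quarters of $W$. Also $\Gamma\le Kn/m_0^2$. So $g_\sigma$ is at least $\kappa n$ at the left end of $W$ and negative at the right end.

Choose $M=O(t)$ as in Lemma 3.4, so large that $\kappa_1M$ exceeds the number of differing blocks and $\gamma M/4$ exceeds the step bound $K\log n$. Lemmas 3.2 and 3.4 give (3.4). Attaching the subtree described above to each surviving pattern yields $e^{Kt}$ leaves in all.

Now let $m<m_0$. In each block, list the vectors that are Pareto-optimal for small cost and large weight. Their expected number is polynomial in $k$ [2]. If their factor values are $y_1<y_2<\cdots$, divide the block into the slabs $y_s\le y<y_{s+1}$, the last being unbounded above.

Each product of slabs contains a point that both minimizes $w$ and maximizes $a$ on it. If this point is feasible, then $\lambda=0$ gives $\mathrm{LB}\ge w^*$. Otherwise $\mathrm{LB}=\infty$. Whp there are at most $n^{Km_0}$ such products. □

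## 4. Lower bounds

In this section (H) holds, and $\alpha$ is uniform on $I$ and independent of the items. Fix a small $\varepsilon>0$. Constants may depend on $\varepsilon$, except those in $O(\varepsilon)$ and $O(\varepsilon m)$.

### 4.1. The duality gap

Assume $k\ge\log^4n$, so that we are in Case III. By (2.2), with probability $1-O(\varepsilon)$,

$$\max_ie_i\le\bar e:=K\sqrt{(\log n)/k},\qquad\sum_ie_i\le Km/\sqrt k.\tag{4.1}$$

Since $t\le2k^{1/4}$, we have $t\bar e=o(1)$.

On $W$, each $\Delta_i$ decreases at a rate between $\kappa k$ and $k$, and $|\Delta_i(\lambda_0)|\le Kke_i$. So $\Delta_i$ has a unique zero $\lambda_i$, and $|\lambda_i-\lambda_0|\le Ke_i$. Renumber the blocks so that $\lambda_1\le\dots\le\lambda_m$.

Let $\sigma^h$ have phase $+$ exactly on the blocks $1,\dots,h-1$. Both $\sigma^h$ and $\sigma^{h+1}$ attain $V(\lambda_h)$. Put

$$J=k(\alpha_+-\alpha_-),\qquad b_h=a(x^{\sigma^h}(\lambda_h)).$$

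By (2.3), for all $i$ and $h$,

$$B_i^\pm(\lambda_h)=k\alpha_\pm+O(k\bar e).\tag{4.2}$$

**Lemma 4.1.** *There are constants $K_2,\kappa_3>0$ with the following property. Let $k\ge\log^4 n$, and let $s$ be an integer with $0\le s\le\varepsilon m$. For large $n$, with probability $1-O(\varepsilon)$, some $h$ with $s<h\le m-s$ satisfies*

$$\varepsilon J\le b-b_h\le(1-\varepsilon)J,\tag{4.3}$$
$$\lambda_{h+s}-\lambda_{h-s}\le\frac{K_2s}{m\sqrt k},\tag{4.4}$$
$$w^*\ge V(\lambda_h)+\kappa_3k/m.\tag{4.5}$$

*Proof:* Monotonicity of the weights and (4.2) give $b_{h+1}\ge b_h+J-o(k)$. Also $b_1=n\alpha_-+o(n)$ and $b_m+J=n\alpha_++o(n)$. The intervals of $b$ defined by (4.3) are therefore disjoint, and they cover all but an $O(\varepsilon)$ fraction of $nI$. Each has probability $O(1/m)$, with a constant independent of $\varepsilon$. We may thus discard $O(\varepsilon m)$ indices $h$, chosen without reference to $b$.

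By (4.1), all but $\varepsilon m$ indices satisfy $|\lambda_h-\lambda_0|\le K/\sqrt k$. These indices are consecutive. Discard the others, and also the first $s$ and last $s$ of these. Over the remaining indices, the differences $\lambda_{h+s}-\lambda_{h-s}$ sum to at most $Ks/\sqrt k$. Hence (4.4) holds for all but $\varepsilon m$ of them.

Next put $B=\sum_i(B_i^-+B_i^+)$ and $v=\kappa_4/m$, where $\kappa_4$ will be chosen small. Let $q$ be the largest number of the $\lambda_i$ within distance $v$ of a point of $W$. If $|\lambda_i-\lambda|\le v$, then $|\Delta_i(\lambda)|\le kv$. Lemma 2.3(b) with $\beta=1/(kv)$ gives, for large $n$,

$$q\le\min\{m,\ Kmv\sqrt k\}.$$

Here we used $mv\sqrt k=\kappa_4\sqrt k\ge\log n$.

By (2.3) and (4.1), $B$ increases by at most $Kn(k^{-1/2}+v)$ on the interval $|\lambda-\lambda_0|\le K/\sqrt k+v$. Summing over the remaining indices, we obtain

$$\sum_h\big(B(\lambda_h+v)-B(\lambda_h-v)\big)\le Kqn(k^{-1/2}+v)\le K\kappa_4mk,$$

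with $K$ independent of $\kappa_4$. For small $\kappa_4$, all but $\varepsilon m$ of these indices therefore satisfy

$$B(\lambda_h+v)-B(\lambda_h-v)\le\varepsilon J/4.\tag{4.6}$$

It remains to derive (4.5) from (4.3) and (4.6). Let $\sigma$ be the pattern of an optimal solution, so that $w^*\ge V_\sigma(\lambda)$ for all $\lambda\ge0$. If $V_\sigma(\lambda_h)>V(\lambda_h)+k/m$, we are done.

Otherwise, by Lemma 2.3(c), $\sigma$ differs from $\sigma^h$ in $O(t)$ blocks. By (4.2), for some integer $z$,

$$g_\sigma(\lambda_h)=b-b_h-zJ+O(tk\bar e).$$

The error is $o(k)$, so (4.3) gives $|g_\sigma(\lambda_h)|\ge\varepsilon J/2$. By (4.6), $g_\sigma$ keeps its sign and has absolute value at least $\varepsilon J/4$ on $[\lambda_h-v,\lambda_h+v]$. At one end of this interval, $V_\sigma$ is therefore at least $V(\lambda_h)+\varepsilon Jv/4$. □

### 4.2. Counting the leaves

Suppose $x,x'\in S$ and $a(x)\le b\le a(x')$. Choose $\pi\in[0,1]$ with $\pi a(x)+(1-\pi)a(x')=b$. Then $\pi L_\lambda(x)+(1-\pi)L_\lambda(x')$ does not depend on $\lambda$. Hence, for every $\lambda$,

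$$\mathrm{LB}(S)\le\pi w(x)+(1-\pi)w(x')\le\max\{L_\lambda(x),L_\lambda(x')\}.\tag{4.7}$$

**Theorem 4.2.** *Assume (H), with $\alpha$ uniform on $I$. For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$ and every $m$ dividing $n$, the following hold with probability at least $1-\varepsilon$.*

*(a) $T\ge n^{-1}e^{\kappa\mu}$.*

*(b) The algorithm MULTI_KNAP of [15] makes at least $n^{-1}e^{\kappa\mu}$ calls. This remains true for any choice of branching variables, multipliers and feasible initial incumbent.*

*(c) $T_{\rm var}\ge n^{-1}e^{\kappa n/m^2}$.*

*Proof:* It suffices to obtain probability $1-O(\varepsilon)$. With $\kappa\le1$, all three bounds are trivial if $k<\log^4n$, and (a) and (b) are trivial if $\mu<\log n$. We exclude these cases.

(a) Apply Lemma 4.1 with $s=\lfloor\kappa_5\mu\rfloor$, where $\kappa_5\le\varepsilon$ and $2K_2\kappa_5^2<\kappa_3$. Put $\lambda=\lambda_h$ and $E=\{h-s,\dots,h+s-1\}$. For $F\subseteq E$, let $x_F=x^\sigma(\lambda)$, where $\sigma$ has phase $+$ exactly on $F$ and on the blocks preceding $E$. By (4.2),

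$$a(x_F)=b_h+(|F|-s)J+o(k).$$

So by (4.3), $x_F$ is feasible exactly when $|F|>s$. Moreover $|\Delta_i(\lambda)|\le k|\lambda_i-\lambda|$. Hence (2.5), (4.4) and (4.5) give

$$L_\lambda(x_F)\le V(\lambda)+2K_2s^2\sqrt k/m<w^*.\tag{4.8}$$

Suppose a leaf contains $x_F$ and $x_{F'}$ for two different sets of size $s$. Being a product set, it also contains $x_{F\cup\{i\}}$ for $i\in F'\setminus F$. This point is feasible and $x_F$ is not. Then (4.7) and (4.8) give $\mathrm{LB}<w^*$, a contradiction. Thus $T\ge\binom{2s}s\ge2^s$.

(b) MULTI_KNAP restricts each factor to a range $[l_i,u_i]$ derived from the knapsack constraint, so (a) does not apply directly. Following [13], classify the $s$-subsets of $E$ by the sum of their elements modulo $2s$. Some class has at least $\binom{2s}s/(2s)$ members, and distinct members $F,F'$ of a class satisfy $|F\setminus F'|\ge2$. The terminal calls partition the cube. We show that none contains both $x_F$ and $x_{F'}$.

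Suppose one does. It then contains $x_{F''}$ whenever $F\cap F'\subseteq F''\subseteq F\cup F'$. Since it has both feasible and infeasible points, it must be terminated by a bound. Take $x=x_F$ and $x'=x_{F\cup\{i_0\}}$ with $i_0\in F'\setminus F$. Let $\xi$ be the component of either point in any block $i$.

Let $b'$ be the residual demand at this call. Put
$$\underline b_i=\max\{0,\ b'-\text{free weight outside }N_i\},\qquad \overline b_i=\min\{b',\ \text{free weight in }N_i\}.$$
Order the free items of $N_i$ by $\rho_j$. In [15], $l_i$ is the factor value of the longest prefix of weight at most $\underline b_i$, and $u_i$ is that of the shortest prefix of weight at least $\overline b_i$.

By stationarity, the free part of $\xi$ is a prefix. Completing $\xi$ by the other blocks of $x_{F\cup F'}$ gives a feasible point, so this prefix has weight at least $\underline b_i$. Completing it by those of $x_{F\cap F'}$ gives an infeasible point, so its weight is at most $\overline b_i$.

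All factors of $x$ and $x'$ therefore lie in their ranges. Both points are allowed in the restricted Lagrangian relaxation, and the secants used in the linear programming relaxation underestimate the logarithm at both. In our scaling, both bounds are thus at most $\pi w(x)+(1-\pi)w(x')<w^*$, and neither can terminate the call.

(c) Apply Lemma 4.1 with $s=0$. The points $x=x^{\sigma^h}(\lambda_h)$ and $x'=x^{\sigma^{h+1}}(\lambda_h)$ both minimize $L_{\lambda_h}$. They satisfy

$$x\le x',\qquad a(x)\le b-\varepsilon J,\qquad a(x')\ge b+\varepsilon J/2.$$

Let $X$ be the subcube of points between them. Suppose a leaf meets $X$ and fixes $q$ of the coordinates that are free in $X$. It then contains a point within Hamming distance $q$ of $x$, and one within distance $q$ of $x'$.

A flip changes the weight by at most one and $L_{\lambda_h}$ by at most $K$. If $q<\kappa k/m$ with $\kappa$ small, (4.5) and (4.7) give $\mathrm{LB}<w^*$, a contradiction. So each leaf contains at most a fraction $2^{-\kappa k/m}$ of $X$, and $k/m=n/m^2$. □

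Together, Theorems 3.6 and 4.2 describe the whole range of $m$ inside the window. The smallest tree is polynomial when $m=O(\log n)$ or $k=O(\log^4n)$, and superpolynomial when $\mu/\log n\to\infty$. Its logarithm has largest order, $n^{1/5}$, at $m$ of order $n^{1/5}$. For fixed $m$, branching on the factor values reduces an exponential tree to a polynomial one.

These asymptotic results do not explain the particular figures in [15], which concern integer data with $n\le120$. If the constant terms there are read as $\sum_{j\in N_i}(20-c_j)$ (the report prints $a_j$), they correspond to $\delta$ near $1/2$. For that value, Theorem 3.5 shows that the best Lagrangian bound forces no superpolynomial peak in our model. The boundary cases $\delta=1/6$ and $\alpha=\alpha_\pm$ are not treated here.
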